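# Brief Announcement: A Short Proof of the MapReduce 2-Approximation for k-Center Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Im and Moseley (SPAA 2015) announced two 2-approximate MapReduce algorithms for metric k-center. One takes 3 rounds and must be told the optimal value, and the other takes 4 rounds and need not be. We obtain both results from one 3-round algorithm that is not told the optimal value. Its analysis consists of a union bound and a few lines about a greedy scan. Given a distance oracle and $n$ points stored on $O(n^{1/2}\log n)$ machines, it uses $O(kn^{1/2}\log n)$ memory per machine and total communication with high probability. The same union bound gives a short proof of their 3-round 4-approximation for k-center with outliers, which does assume that the optimal value is known.

**Keywords:** MapReduce, k-center, random sampling, farthest-first traversal, outliers.

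## 1. INTRODUCTION

Clustering summarizes a data set by a few representatives, and the k-center problem asks that no point be far from all of them. The input is an integer $k\ge 1$ and a set $U$ of $n\ge 2$ points with a metric $d$. Write $d(u,S)=\min_{v\in S}d(u,v)$. We seek a set $C\subseteq U$ of at most $k$ *centers* minimizing $\max_{u\in U}d(u,C)$, and denote the minimum by OPT. Assigning each point to its nearest optimal center splits $U$ into at most $k$ *optimal clusters*. By the triangle inequality, each has diameter at most $2\mathrm{OPT}$.

The sequential problem is settled. No polynomial-time algorithm achieves a ratio below 2 unless P = NP, and two greedy methods achieve 2. Gonzalez's *farthest-first traversal* [7] repeatedly adds the point farthest from those already chosen. The *threshold method*, due to Hochbaum and Shmoys [9], tries each possible radius and greedily picks points that are far apart at that scale. In k-center *with outliers*, up to $z$ points may be left out of the objective, and Charikar et al. [4] gave a 3-approximation.

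**Clustering Large Data:** In MapReduce [11], the input is divided among machines of limited memory. Each round consists of a map phase, which routes data, and a reduce phase, in which each machine computes locally for polynomial time. Both greedy methods choose one center at a time, so a direct implementation takes $\Theta(k)$ rounds.

Ene, Im and Moseley [6] gave a 10-approximation in $O(1)$ rounds. Im and Moseley [10] then announced the ratio 2, with memory $O(kn^{1/2}\log n)$ per machine, in two forms. Their Theorem 1 assumes that OPT is known and takes 3 rounds and $O(kn^{1/2}\log n)$ communication. Their Theorem 2, the main result, removes this assumption and takes 4 rounds and $O(k^2n^{1/2}\log n)$ communication. The announcement sketches a proof of the first theorem only, and describes the method for the second as intricate. McClintock and Wirth [14] noted in 2016 that its details had not appeared. We know of no later publication of them, so we cannot say how far they overlap with the argument below.

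Other work gives a 4-approximation in 2 rounds [13, 14], and a $(2+\epsilon)$-approximation in doubling metrics [3] and in general metrics [8]. Aghamolaei and Ghodsi [1] state a deterministic 2-approximation. It runs the threshold method on each of $M$ machines, broadcasts all the resulting centers, reruns the method $k$ times per machine, and merges the answers. The broadcast delivers $kM^2$ points. At the memory bound above this is $\Omega(n/(k\log^2 n))$, which for small $k$ exceeds the communication bounds of [10].

**Results:** As in [10], every machine has free access to an oracle for $d$, memory and communication are counted in points, and the input is already on the machines. It may be distributed arbitrarily, subject to the memory bound, over $M=O(n^{1/2}\log n)$ machines. This is more than enough to hold it. For larger $M$, broadcasting adds $O(kM)$ to the bounds, as it does for the algorithm in [10]. "W.h.p." means with probability $1-O(n^{-\gamma})$ for any desired constant $\gamma>0$.

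**Theorem 1.** *In this model, there is a 3-round algorithm for metric k-center that does not know* OPT *and always returns a 2-approximation. W.h.p., its memory per machine and its total communication are $O(kn^{1/2}\log n)$.*

This contains both Theorem 1 and Theorem 2 of [10]. Compared with the latter, it saves one round and a factor of $k$ in communication.

The algorithm of [10] for known OPT runs a greedy algorithm on a sample, collects the points left uncovered, and finishes on one machine. Its test for being uncovered depends on OPT. We instead collect the points that *would have beaten some choice of the farthest-first traversal of the sample*. This test involves no radius, yet the collected points suffice for every radius at once. One machine can therefore finish alone, with no parallel guesses and no further round to compare candidate solutions. The complete proof is about as long as the sketch given in [10] for known OPT.

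The ingredients are not new. The three-round outline comes from [10] and from the sample-and-prune method of Kumar et al. [12], and the union bound over possible outputs is standard in that method. Collecting the points that violate the solution of a sample goes back to Clarkson [5], and Barbosa et al. [2] apply a similar idea to greedy submodular maximization. Placing broadcast points first in a threshold scan also appears in [1]. Our contribution is the choice of test, together with Lemma 4, which shows that it loses nothing in the ratio.

For completeness, we also prove the remaining result announced in [10], their Theorem 3.

**Theorem 2.** *In the same model, there is a 3-round algorithm for metric k-center with $z\ge1$ outliers that, given the optimal value, always returns a 4-approximation. W.h.p., its memory per machine and its total communication are $O(kzn^{1/2}\log n)$.*

## 2. K-CENTER WITHOUT KNOWING OPT

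This section proves Theorem 1. Designate a machine holding some input point $s_1$ as the *coordinator*. For a sequence $s=(s_1,\dots,s_{k+1})\in U^{k+1}$, with repetitions allowed, let $S_j=\{s_1,\dots,s_j\}$ and define the set of *violators*

$$V(s)=\{u\in U:\ d(u,S_j)>d(s_{j+1},S_j)\text{ for some } 1\le j\le k\}.$$

For $\rho\ge0$, the *$\rho$-scan* of a list reads its entries in order and keeps each entry whose distance to every previously kept entry exceeds $\rho$.

**Algorithm:**

1. Each point is sent to the coordinator independently with probability $p=n^{-1/2}$. Call this sample $X$. For $j=1,\dots,k$, the coordinator lets $s_{j+1}$ be a point of $X\cup\{s_1\}$ farthest from $S_j$.
2. The sequence $s$ is sent to every machine, and each machine finds its own points of $V(s)$.
3. The set $V(s)$ is sent to the coordinator, which forms the list $L$ consisting of $s_1,\dots,s_{k+1}$ followed by $V(s)$ in any order. Among the distances between entries of $L$, including 0, it finds the smallest $\rho$ for which the $\rho$-scan of $L$ keeps at most $k$ entries. It outputs the set $C$ of kept entries.

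**Analysis:** We first bound the resources and then the approximation ratio.

**Lemma 3.** *Fix a family of at most $n^t$ subsets of $U$. W.h.p., $|X|\le 2n^{1/2}$ and every member of the family that is disjoint from $X$ has at most $(t+\gamma)n^{1/2}\ln n$ points.*

*Proof.* A fixed set $F$ larger than this is disjoint from $X$ with probability $(1-p)^{|F|}\le e^{-p|F|}\le n^{-t-\gamma}$. Summing over the family gives at most $n^{-\gamma}$. Also $\mathbb E[2^{|X|}]=(1+p)^n\le e^{\sqrt n}$, so Markov's inequality gives $\Pr[|X|>2\sqrt n]\le(e/4)^{\sqrt n}$. ∎

Apply the lemma to the family $\{V(\sigma):\sigma\in U^{k+1}\}$, which does not depend on the sample and has at most $n^{k+1}$ members. Each $s_{j+1}$ was chosen farthest from $S_j$, so $V(s)$ is disjoint from $X$. Hence $|V(s)|=O(kn^{1/2}\log n)$ w.h.p.

The total communication is at most $|X|+(k+1)M+|V(s)|$, which is then $O(kn^{1/2}\log n)$. This also bounds what any machine stores beyond its input. The coordinator runs its $O(|L|^2)$ scans one at a time, in polynomial time and $O(|L|)$ space.

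**Lemma 4.** *The value $\rho$ in Round 3 exists, and $d(u,C)\le\rho\le2\mathrm{OPT}$ for every $u\in U$.*

*Proof.* The $2\mathrm{OPT}$-scan keeps at most one entry from each optimal cluster, and so at most $k$ entries. Rounding $2\mathrm{OPT}$ down to the nearest distance between entries of $L$ changes none of its comparisons. Thus $\rho$ exists and $\rho\le2\mathrm{OPT}$.

Every entry of $L$, and in particular every violator, is within distance $\rho$ of $C$. Now let $u\notin V(s)$. The $\rho$-scan keeps $s_1$ but cannot keep all of the first $k+1$ entries. Let $s_{j+1}$ be the first entry it skips. Then $S_j\subseteq C$ and

$$d(u,C)\ \le\ d(u,S_j)\ \le\ d(s_{j+1},S_j)\ \le\ \rho .$$

The middle inequality holds because $u$ is not a violator, and the last because $s_{j+1}$ was skipped. ∎

This completes the proof of Theorem 1.

## 3. K-CENTER WITH OUTLIERS

This section proves Theorem 2. Its two rules for opening a center come from McCutchen and Khuller's streaming algorithm [15] and from the greedy algorithm of Charikar et al. [4]. We prove what we need about them.

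Let $r$ be the given optimal value. Let $F(C)$ be the set of points of $U$ at distance more than $4r$ from $C$, with $F(\emptyset)=U$. For $c\in F\subseteq U$, let $N(c,F)=\{u\in F: d(u,c)\le 2r\}$.

**Algorithm:**

1. The coordinator receives a sample $X$ as before and sets $C=\emptyset$. While $|C|<k$ and some $c\in X\cap F(C)$ has $|N(c,X\cap F(C))|>z$, it adds such a $c$ to $C$.
2. The set $C$ is sent to every machine, and each machine finds its own points of $F(C)$.
3. The set $F(C)$ is sent to the coordinator. While $|C|<k$ and $F(C)\ne\emptyset$, it adds to $C$ a point $c\in F(C)$ maximizing $|N(c,F(C))|$. It outputs $C$.

**Analysis:** Call a set *$q$-coverable* if it can be partitioned into $q$ possibly empty clusters of diameter at most $2r$ and a remainder of at most $z$ points.

**Lemma 5.** *Throughout the algorithm, $F(C)$ is $(k-|C|)$-coverable.*

*Proof.* An optimal solution shows this for $C=\emptyset$. Suppose $c$ is about to be added and $F=F(C)$ has clusters $O_1,\dots,O_q$ and remainder $Z$, where $q=k-|C|\ge1$. Put $N=N(c,F)$.

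If $N$ meets some $O_i$, then all of $O_i$ is within $4r$ of $c$, and this cluster disappears.

Otherwise $N\subseteq Z$, so $|N|\le z$. Then $c$ was not chosen in Round 1, and therefore it maximizes $|N(\cdot,F)|$. Since $O_q\subseteq N(v,F)$ for every $v\in O_q$, we have $|O_q|\le|N|$. Adding $c$ removes $N$ from $Z$, which makes room in the remainder for whatever is left of $O_q$. ∎

At the end, $F(C)$ is empty or 0-coverable. So all but at most $z$ points are within $4r$ of the output.

To bound the resources, consider $C$ at the end of Round 1 and let $Y=X\cap F(C)$. If $|C|=k$, then $F(C)$ has no clusters. If $|C|<k$, each of its clusters contains at most $z$ points of $Y$, since otherwise the loop would have continued. In both cases $|Y|\le(k+1)z$.

The set $F(C)\setminus Y$ is disjoint from $X$ and belongs to the fixed family

$$\{F(A)\setminus B:\ A,B\subseteq U,\ |A|\le k,\ |B|\le(k+1)z\}.$$

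This family has at most $(n+1)^{k+(k+1)z}=n^{O(kz)}$ members. By Lemma 3, w.h.p. $|F(C)|\le|Y|+O(kzn^{1/2}\log n)=O(kzn^{1/2}\log n)$. The communication, and the memory used beyond the input, are $O(|X|+kM+|F(C)|)$. Theorem 2 follows.

## 4. REFERENCES

[1] S. Aghamolaei and M. Ghodsi. A 2-approximation algorithm for data-distributed metric k-center. arXiv:2309.04327, 2023.

[2] R. da Ponte Barbosa, A. Ene, H. L. Nguyen, and J. Ward. A new framework for distributed submodular maximization. In *FOCS*, 2016.

[3] M. Ceccarello, A. Pietracaprina, and G. Pucci. Solving k-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. *PVLDB*, 12(7), 2019.

[4] M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In *SODA*, pages 642–651, 2001.

[5] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

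[6] A. Ene, S. Im, and B. Moseley. Fast clustering using MapReduce. In *KDD*, pages 681–689, 2011.

[7] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

[8] A. Haqi and H. Zarrabi-Zadeh. Almost optimal massively parallel algorithms for k-center clustering and diversity maximization. In *SPAA*, 2023.

[9] D. S. Hochbaum and D. B. Shmoys. A best possible heuristic for the k-center problem. *Mathematics of Operations Research*, 10(2):180–184, 1985.

[10] S. Im and B. Moseley. Brief announcement: Fast and better distributed MapReduce algorithms for k-center clustering. In *SPAA*, pages 65–67, 2015.

[11] H. J. Karloff, S. Suri, and S. Vassilvitskii. A model of computation for MapReduce. In *SODA*, pages 938–948, 2010.

[12] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. In *SPAA*, pages 1–10, 2013.

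[13] G. Malkomes, M. J. Kusner, W. Chen, K. Q. Weinberger, and B. Moseley. Fast distributed k-center clustering with outliers on massive data. In *NIPS*, pages 1063–1071, 2015.

[14] J. McClintock and A. Wirth. Efficient parallel algorithms for k-center clustering. arXiv:1604.03228, 2016.

[15] R. M. McCutchen and S. Khuller. Streaming algorithms for k-center clustering with outliers and with anonymity. In *APPROX-RANDOM*, pages 165–178, 2008.
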